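\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The price of an unknown Lipschitz constant in quantile computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of a quantile of $f(X)$ from $N$ calls to $f:[0,1]^d\to\mathbb R$, when the law of $X$ is known and the regularity of $f$ is not. We work under the Lipschitz and level set assumptions of Gu and Rey, with constants $L$ and $M$. A deterministic algorithm can match, for all $j$ at once, an algorithm that is told that $ML\le 2^j$, with a budget larger by a factor of order $\phi_j$, if and only if $\sum_j1/\phi_j<\infty$. Randomization removes this price when $d\ge2$ and $X$ has a density bounded above and below. At a fixed level and confidence, one algorithm, which only compares values of $f$, attains the optimal randomized error up to a constant factor without knowing $L$, $M$ or the H\"older exponent $s\le1$. In the Lipschitz case this error has order $N^{-\frac12-\frac1{d-1}}$. The algorithm also returns a confidence interval that is valid for every Borel function $f$. Under the same conditions, and up to any prescribed smoothness, intervals with this property can attain the optimal rate for known smoothness $s$ if and only if $s\le(d-1)/2$. The lower bounds are proved for the median and the uniform law.
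\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $X$ be a random variable with known law $\mu$ on $[0,1]^d$, let $f:[0,1]^d\to\mathbb R$ be expensive to evaluate, and let $\alpha\in(0,1)$. We want to compute
\[
q=q_\alpha(f):=\inf\{y\in\mathbb R:\ \mu(f\le y)\ge\alpha\}
\]
with at most $N$ calls to $f$. Gu and Rey \cite{GR} assume that $f$ is $L$-Lipschitz and that $\{|f-q|\le\delta\}$ has volume at most $M\delta$. When $L$ is known, their deterministic algorithm encloses $q$ in an interval whose length is exponentially small for $d=1$ and of order $N^{-1/(d-1)}$ for $d>1$. For a black box, however, $L$ is rarely available. Their second algorithm does without it, but its guarantee needs a budget larger by a factor of order $(2+\log_3L)^2$, and it returns no interval. We determine which of these losses are unavoidable.

\begin{enumerate}[leftmargin=*]
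\item \emph{Deterministic algorithms pay a price} (Theorem \ref{th:det}). Multiplying the budget by a factor of order $\phi_j$ when $ML\le2^j$ is enough, for all $j$ at once and for every law, if and only if $\sum_j1/\phi_j<\infty$. Thus $j^2$ can be lowered to $j\log^2j$, but not to $j\log j$. If $d\ge2$ and $f$ is H\"older with an unknown exponent, the price is a factor $\log N$.

\item \emph{Randomized algorithms pay nothing} (Theorem \ref{th:ran}). Let $d\ge2$ and let $\mu$ have a density bounded above and below. For Lipschitz $f$, an algorithm that knows neither $L$ nor $M$ has an error of order at most
\[
L\,(ML/N)^{\frac12+\frac1{d-1}}.
\]
If $ML$ exceeds a constant and $N\ge(ML)^d$, no algorithm does better, even one that knows $L$ and $M$. The same algorithm adapts to every H\"older exponent $s\le1$. Neither condition can be dropped: for $d=1$, and for some laws with a gap in their support, randomized algorithms pay the deterministic price.

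\item \emph{Confidence intervals need no assumption} (Theorems \ref{th:ran} and \ref{th:smooth}). We construct intervals that contain $q$ with a prescribed probability for every budget, every law and every Borel $f$. Suppose in addition that the conditions on $d$ and $\mu$ in (2) and the level set assumption hold, and that $f$ has an unknown smoothness $s$ below a prescribed bound. Then their length has order $N^{-\min\{\rho(s),s,1\}}$, where
\begin{equation}\label{eq:rho}
\rho(s)=\frac{s(d+1)}{2(d-s)}\quad(s\le1),\qquad \rho(s)=\frac12+\frac s{d-1}\quad(s\ge1).
\end{equation}
This order is optimal, while $N^{-\rho(s)}$ is the optimal error when the class of $f$ is known. The two agree exactly when $s\le(d-1)/2$, and so for Lipschitz functions exactly when $d\ge3$.
\end{enumerate}

Monte Carlo estimators of quantiles converge at the rate $N^{-1/2}$ under mild conditions. Controlled stratification \cite{CGI} and splitting \cite{GHM} reduce their variance, and He and Wang \cite{HW} analyze quasi-Monte Carlo estimators. Algorithms that use a Lipschitz bound to discard regions were given for minima in \cite{CDPW} and for failure probabilities in \cite{BCGM}. For optimization, certificates based on a known bound are studied in \cite{BCG,Zhao}, and the bound is estimated from observed slopes in \cite{MV,SAS}. In nonparametric statistics, adaptation may cost a logarithm \cite{Lepski}, and adaptive confidence intervals often do not exist \cite{Low}. The summability condition in (1) is an analogue of the Kraft inequality of unbounded search \cite{BY}.

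Our deterministic algorithm is the subdivision scheme of \cite{GR}, with cells selected by rank, as is done for optimization in \cite{Munos,BGV}. The matching lower bound uses the tent perturbations of \cite{GR}. The new point is that different Lipschitz constants force calls in disjoint regions, so their costs add up. Our randomized algorithm uses a few random probes to learn which cells have to be split at each scale. It then splits these cells and applies stratified sampling \cite{Haber}. An isoperimetric inequality shows that the cells missed by the probes contribute a negligible variance. The probes are analyzed as in Wilks' tolerance limits \cite{Wilks}. The intervals are convex hulls of independent estimates, as in \cite{KBW}, and the lower bound for a known class follows Bakhvalov's method \cite{Bakh}.

The constants depend on $d$ and, in the randomized results, on $\alpha$ and on the confidence. We make no claim for growing dimension or for $\alpha\to1$. The lower bounds concern the median. For $s>1$ we prove adaptivity for the intervals only.

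Section \ref{sec:det} treats deterministic algorithms and Section \ref{sec:ran} treats randomized ones. All the lower bounds are in Section \ref{sec:opt}.

\section{Deterministic computation with unknown Lipschitz constant}\label{sec:det}

An algorithm knows $\mu$ and $\alpha$, and it may choose each call using the previous values of $f$. Only the calls are counted. We write $\lambda$ for Lebesgue measure on $[0,1]^d$ and consider the following assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} For some $s\in(0,1]$ and $L>0$, $|f(x)-f(y)|\le L|x-y|^s$ for all $x,y\in[0,1]^d$.
\item\label{H2} For some $M>0$, $\lambda(|f-q|\le\delta)\le M\delta$ for all $\delta>0$.
\end{enumerate}
The framework of \cite{GR} is the case $s=1$. We will often use that $\mu(f\le q)\ge\alpha\ge\mu(f<q)$.

\subsection{Preliminaries}
A \emph{cell} of depth $k$ is a dyadic cube of side $2^{-k}$, with boundaries assigned so that the cells of each depth partition $[0,1]^d$. Its center is $c_D$, its \emph{value} is $f(c_D)$, and its radius is $\delta_k=\sqrt d\,2^{-k-1}$. To \emph{split} a cell is to replace it by its $2^d$ children. For a finite partition $\cP$ into cells, $f_\cP$ is the function equal to $f(c_D)$ on each $D\in\cP$. We write $f_k$ when $\cP$ consists of all cells of depth $k$.

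Under \ref{H1}, put $\omega_k=L\delta_k^s\le\sqrt d\,L2^{-ks}$. A cell $D$ of depth $k$ is \emph{clear} if $|f(c_D)-q|>2\omega_k$. On a clear cell, $f-q$ has constant sign and $|f-q|>\omega_k$. Let $m_k$ be the number of cells of depth $k$ that are not clear. These cells lie in $\{|f-q|\le3\omega_k\}$, so \ref{H2} gives
\begin{equation}\label{eq:mk}
m_k\le3\sqrt d\,ML\,2^{k(d-s)}.
\end{equation}

\begin{lem}\label{lem:step}
Assume \ref{H1}. If every cell of $\cP$ is clear or has depth at least $k$, then $|q_\alpha(f_\cP)-q|\le\omega_k$.
\end{lem}

\begin{proof}
We have $\{f\le q\}\subset\{f_\cP\le q+\omega_k\}$, so $q_\alpha(f_\cP)\le q+\omega_k$. Let $y<q-\omega_k$. On each cell of $\cP$ with value at most $y$, the supremum of $f$ is less than $q$. Hence $\{f_\cP\le y\}\subset\{f\le y'\}$ for some $y'<q$, and this set has probability less than $\alpha$.
\end{proof}

\subsection{Algorithm and main result}

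\begin{algo}\label{algo:det}
Fix integers $n_0,\dots,n_{K-1}$, called widths, and let $\cP_0=\{[0,1]^d\}$. For $l=0,\dots,K-1$:
\begin{enumerate}
\item compute $y_l=q_\alpha(f_{\cP_l})$;
\item among the cells of $\cP_l$ of depth $l$, split the $n_l$ with the smallest values in $[y_l,\infty)$ and the $n_l$ with the largest values in $(-\infty,y_l)$, or all of them if there are fewer. Call the result $\cP_{l+1}$.
\end{enumerate}
Return $\cP_K$ and $y_K=q_\alpha(f_{\cP_K})$.
\end{algo}

The algorithm makes at most $1+2^{d+1}\sum_ln_l$ calls. For integers $j\ge0$ and $k\ge1$, let
\[
\cN(j,k)=2^j\sum_{l=1}^k2^{l(d-1)}.
\]
We say that $f$ is \emph{in class $j$} if \ref{H1} and \ref{H2} hold with $s=1$ and $ML\le2^j$. As we will see, $\cN(j,k)$ is the cost of the accuracy $L\delta_k$ when $j$ is known.

A sequence $\phi_j\ge1$ is a \emph{sufficient price} if there is a constant $C$ with the following property. For every $N$, some algorithm with at most $N$ calls has error at most $L\delta_k$ on class $j$, for all $(j,k)$ such that $C\phi_j\cN(j,k)\le N$. The error on class $j$ is then $O(L(2^j\phi_j/N)^{1/(d-1)})$ if $d>1$, and $O(L\exp(-cN/(2^j\phi_j)))$ if $d=1$.

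\begin{theorem}\label{th:det}
Let $\mu$ and $\alpha$ be arbitrary.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item Let $J\subset\mathbb N$ be finite and nonempty, and let $k_j\ge1$ for $j\in J$. With suitable widths, Algorithm \ref{algo:det} makes at most $17\sqrt d\sum_{j\in J}\cN(j,k_j)$ calls and has error at most $L\delta_{k_j}$ on class $j$, for every $j\in J$.
\item If $\sum_j1/\phi_j<\infty$, then $(\phi_j)$ is a sufficient price. For deterministic algorithms, the converse holds when $\mu=\lambda$ and $\alpha=1/2$.
\item Let $d\ge2$ and $N\ge2$. With widths that depend only on $N$ and $d$, Algorithm \ref{algo:det} makes at most $N$ calls and has error at most $C_dL(ML\log N/N)^{s/(d-s)}$ whenever \ref{H1} and \ref{H2} hold.
\end{enumerate}
\end{theorem}

When $s$, $L$ and $M$ are known, widths proportional to \eqref{eq:mk} remove the logarithm in part C. Proposition \ref{prop:log} shows that it cannot be removed when $s$ is unknown.

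\subsection{Proof of convergence of the algorithm}

\begin{lem}\label{lem:tree}
Assume \ref{H1}. Let $k\le K$ and suppose that $n_l\ge m_l$ for all $l<k$. Then every cell of $\cP_K$ of depth less than $k$ is clear, and $|y_K-q|\le\omega_k$.
\end{lem}

\begin{proof}
We show by induction on $l\le k$ that the cells of $\cP_l$ of depth less than $l$ are clear. Suppose that this holds for some $l<k$. By Lemma \ref{lem:step}, $y_l$ lies in $I=[q-2\omega_l,q+2\omega_l]$. Suppose that a cell $D\in\cP_l$ of depth $l$ is neither clear nor split. Then $n_l$ other cells of depth $l$ have values between $y_l$ and $f(c_D)$, hence in $I$. This gives $m_l>n_l$, a contradiction. The induction follows. Steps $l\ge k$ do not affect the cells of depth less than $k$, and Lemma \ref{lem:step} gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
For A, take $K=\max_jk_j$ and $n_l=\lceil3\sqrt d\,2^{l(d-1)}\sum_{j:k_j>l}2^j\rceil$. On class $j$, \eqref{eq:mk} gives $n_l\ge m_l$ for $l<k_j$, so Lemma \ref{lem:tree} applies. The number of calls is at most $1+16\sqrt d\sum_j\cN(j,k_j)$.

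For B, let $C=17\sqrt d\sum_j1/\phi_j$. Let $k_j$ be the largest $k\ge1$ with $C\phi_j\cN(j,k)\le N$, and apply A to the finitely many $j$ for which it exists. The converse is part of Proposition \ref{prop:sum}.

For C, take $K=\lceil\log_2N\rceil$ and all widths equal to $n=\lfloor(N-1)/(2^{d+1}K)\rfloor$. Let $k$ be the first index at which the right side of \eqref{eq:mk} is at least $n+1$. Taking $\delta=L\sqrt d$ in \ref{H2} gives $\sqrt dML\ge1$. Since $d-s\ge1$, it follows that $k\le K$. By Lemma \ref{lem:tree}, the error is at most
\[
\sqrt d\,L2^{-ks}\le\sqrt d\,L\big(3\sqrt d\,ML/(n+1)\big)^{s/(d-s)}.\qedhere
\]
\end{proof}

\section{Randomized computation with unknown Lipschitz constant}\label{sec:ran}

In this section $d\ge2$. We fix a failure probability $\beta\in(0,1)$ and an integer $n\ge2$, to which the budget will be proportional. The bounds on the error, but not the validity of the intervals, use one more assumption.
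\begin{enumerate}[label=(H3)]
\item\label{H3} The law $\mu$ has a density with values in $[1/\theta,\theta]$.
\end{enumerate}

\subsection{Preliminaries}
Let $\cP$ be a finite Borel partition of $[0,1]^d$. A \emph{sweep} of $\cP$ draws $\nu_D\ge n\mu(D)$ independent points from $\mu(\cdot\mid D)$ in each $D\in\cP$ with $\mu(D)>0$, and evaluates $f$ at these points. Unless stated otherwise, $\nu_D=\lceil n\mu(D)\rceil$, so a sweep makes at most $n+|\cP|$ calls. Give each point drawn in $D$ the weight $\mu(D)/\nu_D\le\min\{\mu(D),1/n\}$. The resulting probability measure $\hat\mu$ satisfies, for every Borel set $A$,
\begin{equation}\label{eq:var}
\EE\hat\mu(A)=\mu(A),\qquad\Var\hat\mu(A)\le\sum_{D}\frac{\mu(D)}{\nu_D}\min\{\mu(D\cap A),\mu(D\setminus A)\}\le\frac1n.
\end{equation}
Put $\hat q_a=\inf\{y:\hat\mu(f\le y)\ge a\}\in[-\infty,\infty]$. A \emph{bracket} on $\cP$ uses $R=\lceil16\log(8/\beta)\rceil$ independent sweeps. It is the interval from the smallest of the $R$ values of $\hat q_{\alpha-2/n}$ to the largest of the $R$ values of $\hat q_{\alpha+2/n}$.

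\begin{lem}\label{lem:valid}
For every $\mu$, every Borel $f$ and every $\cP$, a bracket contains $q$ with probability at least $1-\beta/4$.
\end{lem}

\begin{proof}
Let $Y$ be a sum of independent centered variables bounded by $1/n$, with variance $\sigma^2$. We claim that $\PP(Y<2/n)\ge1/16$. If $\sigma\le1/n$, this follows from Chebyshev's inequality. Otherwise $\EE Y^4\le3\sigma^4+\sigma^2/n^2\le4\sigma^4$, and H\"older's inequality gives $\EE|Y|\ge\sigma/2$. Then $\EE Y_-\ge\sigma/4$, so $\PP(Y<0)\ge1/16$ by the Cauchy--Schwarz inequality.

By the claim, each of the events $\{\hat\mu(f\le q)>\alpha-2/n\}$ and $\{\hat\mu(f<q)<\alpha+2/n\}$ has probability at least $1/16$. The first implies $\hat q_{\alpha-2/n}\le q$, and the second implies $\hat q_{\alpha+2/n}\ge q$. So the bracket fails with probability at most $2(15/16)^R\le\beta/4$.
\end{proof}

We next turn variances into errors. For $0<r\le1$, let
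\[
S=\{f\le q\},\qquad G=\{x\in[0,1]^d:0<\dist(x,S)\le r\},\qquad\Gamma=\mu(S\cup G)-\alpha.
\]

\begin{lem}\label{lem:iso}
Assume \ref{H1} and \ref{H3}. There are $c_0,C>0$, depending only on $d,\alpha,\theta$, such that:
\begin{enumerate}[label=\textbf{\Alph*.}]
\item $\min\{\mu(D\cap S),\mu(D\setminus S)\}\le C(1+b/r)\,\mu(D\cap G)$ for every cell $D$ of side $b$;
\item $\mu(|f-q|\le Lr^s)\ge\Gamma\ge\max\{\mu(G),c_0r\}$;
\item if $|a-\alpha|\le c_0r/2$, every sweep satisfies $\PP(\hat q_a>q+Lr^s)\le4\Gamma^{-2}\Var\hat\mu(S\cup G)$.
\end{enumerate}
The same statements hold with $S=\{f\ge q\}$, $\Gamma=\mu(S\cup G)-(1-\alpha)$ and the event $\{\hat q_a<q-Lr^s\}$.
\end{lem}

\begin{proof}
Let $\psi=\min\{1,\dist(\cdot,S)/r\}$, and let $\bar\psi$ be its Lebesgue average on $D$. We have $0\le\mathbf 1_{S^c}-\psi\le\mathbf 1_G$, and $|\nabla\psi|\le\mathbf 1_G/r$ almost everywhere. The $L^1$ Poincar\'e inequality on a cube reads $\int_D|\psi-\bar\psi|\le C_db\int_D|\nabla\psi|$. Therefore
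\[
\min\{\lambda(D\cap S),\lambda(D\setminus S)\}\le\int_D|\mathbf 1_{S^c}-\bar\psi|\le(1+C_db/r)\,\lambda(D\cap G),
\]
and A follows from \ref{H3}.

For B, note that $S\cup G\subset\{f\le q+Lr^s\}$ and $\mu(f<q)\le\alpha$. This gives the first inequality. Also $\Gamma=(\mu(S)-\alpha)+\mu(G)$, and both terms are nonnegative. If $\mu(S)\ge(1+\alpha)/2$, then $\Gamma\ge(1-\alpha)/2$. Otherwise A, applied to $D=[0,1]^d$, gives $\mu(G)\ge c_0r$.

The event in C implies $\hat\mu(S\cup G)\le a\le\mu(S\cup G)-\Gamma/2$, so C is Chebyshev's inequality. For the last assertion, the event $\{\hat q_a<q-Lr^s\}$ implies $\hat\mu(f\ge q-Lr^s)\le1-a$, and the rest of the proof is unchanged.
\end{proof}

\begin{lem}\label{lem:acc}
Assume \ref{H1} and \ref{H3}. Let $\cP$ be a partition into cells, and let $b,r\in(0,1]$. Let $\mathcal B$ be the set of cells of $\cP$ that have side larger than $b$ and meet $\{|f-q|\le Lr^s\}$. Let $v\ge b^d$ be an upper bound for the volumes of these cells, and put
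\[
\ell=\sum_{D\in\mathcal B}\min\{\mu(D\cap\{f\le q\}),\ \mu(D\cap\{f\ge q\})\}.
\]
If $|a-\alpha|\le c_0r/2$, then a sweep of $\cP$ satisfies, with $C=C(d,\alpha,\theta)$,
\[
\PP(|\hat q_a-q|>Lr^s)\le C\Big(\frac{b^{d+1}}{r^2}+\frac vr+\frac{v\ell}{r^2}\Big).
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:var} to $A=S\cup G$, for either choice of $S$. Cells are connected, so a cell that does not meet $\{|f-q|\le Lr^s\}$ is contained in $A$ or disjoint from $A$. It contributes nothing. Any other cell contributes at most
\[
\mu(D)\big(\min\{\mu(D\cap S),\mu(D\setminus S)\}+\mu(D\cap G)\big).
\]
By Lemma \ref{lem:iso} A, the cells of side at most $b$ contribute at most $Cb^d(1+b/r)\mu(G)$ in total. The cells of $\mathcal B$ contribute at most $\theta v(\ell+\mu(G))$. Parts B and C of Lemma \ref{lem:iso} conclude the proof.
\end{proof}

\subsection{Algorithm and main result}

\begin{algo}\label{algo:ran}
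Let $K=\lceil\log_2n\rceil$.
\begin{enumerate}
\item Run Algorithm \ref{algo:det} with $K$ steps and all widths equal to $\lceil n/K\rceil$. Let $\cP$ be the resulting partition, and let $\Omega_j$ be the union of its cells of depth at least $j$.
\item Compute a bracket $[y^-,y^+]$ on $\cP$.
\item For each $0\le j\le K$ with $\mu(\Omega_j)>0$, draw $\lceil n/(K+1)^2\rceil$ independent \emph{probes} from $\mu(\cdot\mid\Omega_j)$. At each probe $x$, compute $f(x)$ and $f_k(x)$ for all $k<K$. Set
\begin{align*}
u_k^+&=\max\big(\{y^+\}\cup\{f_k(x):x\text{ is a probe},\ f(x)\le y^+\}\big),\\
u_k^-&=\min\big(\{y^-\}\cup\{f_k(x):x\text{ is a probe},\ f(x)\ge y^-\}\big).
\end{align*}
\item Start again from $\{[0,1]^d\}$. For $k=0,\dots,K-1$, split every current cell of depth $k$ whose value lies in $[u_k^-,u_k^+]$. Stop before the first step that would bring the total number of splits above $n$. Let $\mathcal Q$ be the resulting partition.
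\item Return a bracket $[\underline q,\overline q]$ on the common refinement of $\cP$ and $\mathcal Q$, together with the estimate $\hat q=\hat q_\alpha$ from its first sweep.
\end{enumerate}
\end{algo}

The common refinement consists of at most $|\cP|+|\mathcal Q|$ cells. Hence the algorithm makes at most $C_0n$ calls, where $C_0$ depends only on $d$ and $\beta$. It uses the values of $f$ only through comparisons.

\begin{theorem}\label{th:ran}
Let $d\ge2$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item For every $n\ge2$, every $\mu$ and every Borel $f$, we have $\PP(\underline q\le q\le\overline q)\ge1-\beta$.
\item Assume \ref{H3}, and \ref{H1} with $s\ge s_0>0$. Let $h\in(0,n^{-1/d}]$ be any number such that
\begin{equation}\label{eq:band}
\lambda(|f-q|\le Lu^s)\le n\,h\,u^{d-1}\qquad\text{for all }u\ge h.
\end{equation}
There are $C$ and $n_*$, depending only on $d,\alpha,\beta,\theta,s_0$, such that for $n\ge n_*$, with probability at least $1-\beta$,
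\[
|\hat q-q|\le CL\,h^{s(d+1)/2}\qquad\text{and}\qquad\overline q-\underline q\le CL\Big(h^{(d+1)/2}+\frac1n\Big)^s.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:band} always holds for $h=n^{-1/d}$. Since $d-1\ge s$, under \ref{H2} it holds for
\begin{equation}\label{eq:h}
h=h_n:=\min\{(ML/n)^{1/(d-s)},\ n^{-1/d}\}.
\end{equation}
This gives the rates stated in the introduction for $s\le1$. Proposition \ref{prop:known} shows that the bound on $\hat q$ is then optimal jointly in $n$, $L$ and $M$, once $ML$ exceeds a constant.

\subsection{Proof of convergence of the algorithm}

Part A is Lemma \ref{lem:valid}, applied conditionally on steps (1)--(4). We prove B. The constants depend only on $d,\alpha,\beta,\theta,s_0$, and $n$ is large in terms of these parameters. Since $h\le n^{-1/d}$, any product of a power of $K$ and a positive power of $h$ tends to zero as $n\to\infty$.

Lemma \ref{lem:iso} B and \eqref{eq:band} give $c_0h/\theta\le nh^d$. As $d\ge2$, it follows that
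\begin{equation}\label{eq:hlow}
h\ge c/n.
\end{equation}
Let $B\ge1$ and $2^{-k}\ge h$. A cell of depth $k$ whose value is within $BL2^{-ks}$ of $q$ lies in $\{|f-q|\le Lu^s\}$, where $u=(B+\sqrt d)^{1/s}2^{-k}$. By \eqref{eq:band},
\begin{equation}\label{eq:count}
\#\{D\text{ of depth }k:\ |f(c_D)-q|\le BL2^{-ks}\}\le C_B\,nh2^k.
\end{equation}

\emph{Step 1: the first partition.} Define $b_1=2^{-k_1}$ by $C_1Kh\le b_1<2C_1Kh$, where $C_1$ is a large constant. By \eqref{eq:hlow}, $1\le k_1\le K$. By \eqref{eq:count}, $m_l\le Cnh2^{k_1}\le n/K$ for $l<k_1$. Lemma \ref{lem:tree} shows that the cells of $\cP$ of depth less than $k_1$ are clear. The set $\Omega:=\Omega_{k_1}$ is the union of the children of the cells split at step $k_1-1$. Hence
\begin{equation}\label{eq:Omega}
|f-q|>Lb_1^s\ \text{ outside }\Omega,\qquad\mu(\Omega)\le Cnb_1^d.
\end{equation}

\emph{Step 2: the first bracket.} Apply Lemma \ref{lem:acc} to $\cP$ with $b=b_1$, $v=b_1^d$ and $r=C_2h$. By \eqref{eq:hlow}, we can choose $C_2\ge1$ so that $2/n\le c_0r/2$. For large $n$ we have $r\le b_1$, so $\mathcal B$ is empty by \eqref{eq:Omega}. The bound of the lemma is then at most $CK^{d+1}h^{d-1}=o(1)$. Together with Lemma \ref{lem:valid}, this shows that the event
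\[
\mathcal G=\{q-C_2Lh^s\le y^-\le q\le y^+\le q+C_2Lh^s\}
\]
has probability at least $1-\beta/4-o(1)$.

\emph{Step 3: the probes.} Consider the random set
\[
E=\bigcup_{k<K}\Big(\{f\le y^+,\ f_k>u_k^+\}\cup\{f\ge y^-,\ f_k<u_k^-\}\Big).
\]
Condition on $y^\pm$ and suppose that $\mu(\Omega)>0$. Add one more independent point to the $p=\lceil n/(K+1)^2\rceil$ probes drawn from $\mu(\cdot\mid\Omega)$. Give a point the score $f_k$ if $f\le y^+$ there, and $-\infty$ otherwise. The new point can belong to $\{f\le y^+,f_k>u_k^+\}$ only if it has the strictly largest score. By exchangeability, this has probability at most $1/(p+1)$. The other sets are treated in the same way, so
\begin{equation}\label{eq:leak}
\EE\,\mu(E\cap\Omega)\le\frac{2K\mu(\Omega)}{p+1}\le CK^3b_1^d.
\end{equation}

\emph{Step 4: the second partition.} By \ref{H1}, $u_k^+\le y^++\omega_k$ and $u_k^-\ge y^--\omega_k$. Work on $\mathcal G$. If $2^{-k}\ge h$, every cell split at step $k$ has its value within $(C_2+\sqrt d)L2^{-ks}$ of $q$. Define $b=2^{-k_2}$ by $C_3h\le b<2C_3h$, where $C_3$ is a large constant. Then $k_2\le K$ by \eqref{eq:hlow}. By \eqref{eq:count}, the steps $k<k_2$ need at most $Cnh2^{k_2}\le n$ splits, so they are all carried out. Consequently, a cell $D\in\mathcal Q$ of depth $k<k_2$ has its value outside $[u_k^-,u_k^+]$. Since $y^-\le q\le y^+$, this implies
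\begin{equation}\label{eq:minor}
D\cap\{f\le q\}\subset E\qquad\text{or}\qquad D\cap\{f\ge q\}\subset E.
\end{equation}

\emph{Step 5: the final sweeps.} Let $T\ge4/c_0$ be a constant. Take $r=Th^{(d+1)/2}$ for $a=\alpha$, and $r=T(h^{(d+1)/2}+1/n)$ for $a=\alpha\pm2/n$. By \eqref{eq:hlow}, $r\le b_1$ and $b\le b_1$ for large $n$. Apply Lemma \ref{lem:acc} to the common refinement, conditionally on steps (1)--(4). By \eqref{eq:Omega}, every cell of $\mathcal B$ is contained in $\Omega$ and has volume at most $v=b_1^d$. Such a cell has side larger than $b$, so it is contained in a cell of $\mathcal Q$ that satisfies \eqref{eq:minor}. Thus $\ell\le\mu(E\cap\Omega)$ on $\mathcal G$. Taking expectations and using \eqref{eq:leak}, we get
\[
\PP\big(\mathcal G\cap\{|\hat q_a-q|>Lr^s\}\big)\le C\big(T^{-2}+K^dh^{(d-1)/2}+K^{2d+3}h^{d-1}\big)=CT^{-2}+o(1).
\]
Take a union bound over the $2R+1$ empirical quantiles used in the output. Choosing first $T$ and then $n_*$ large makes the total failure probability at most $\beta$. \qed

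\subsection{Smoother functions}

For $s>1$, let $C^s(L)$ be the set of functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are continuous and bounded by $L$, those of top order being $(s+1-\lceil s\rceil)$-H\"older with constant $L$. Fix an integer $\bar s\ge2$. The following algorithm is a controlled stratification in the sense of \cite{CGI}, with strata chosen by probes.

\begin{algo}\label{algo:smooth}\leavevmode
\begin{enumerate}
\item Run Algorithm \ref{algo:det} as in Theorem \ref{th:det} B, with budget $n$ and $\phi_j=(j+1)^2$. Split cells further until all sides are at most $n^{-1/d}$. On each cell, interpolate $f$ at a regular grid of $\bar s^{\,d}$ points by a polynomial of degree less than $\bar s$ in each variable. Call the result $\tilde f$.
\item Compute a bracket $[y^-,y^+]$ on the partition $\{[0,1]^d\}$.
\item Draw $n$ probes from $\mu$. Define $u^\pm$ as $u_k^\pm$ in Algorithm \ref{algo:ran}, with $\tilde f$ in place of $f_k$.
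\item Return a bracket on the three sets $B^-=\{\tilde f<u^-\}$, $B=\{u^-\le\tilde f\le u^+\}$ and $B^+=\{\tilde f>u^+\}$, using $\nu_D=n$ points in each.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:smooth}
Let $d\ge2$. Algorithm \ref{algo:smooth} makes $O(n)$ calls. For every $\mu$ and every Borel $f$, its interval contains $q$ with probability at least $1-\beta$. Assume \ref{H2}, \ref{H3} and $f\in C^s(L)$ with $1<s\le\bar s$. Then, for $n\ge n_*$, with probability at least $1-\beta$ its length is at most $C(n^{-\rho(s)}+n^{-1})$. Here $C$ and $n_*$ depend only on $d,\alpha,\beta,\theta,s,\bar s,L,M$.
\end{theorem}

\begin{proof}
Validity is Lemma \ref{lem:valid}. For the length, note that \ref{H1} holds with exponent $1$ and constant $L'=\sqrt dL$. By Lemma \ref{lem:tree}, each cell produced by Algorithm \ref{algo:det} either has side at most $Cn^{-1/(d-1)}$ or is clear. On a clear cell of side $b$, $|f-q|\ge L'b/2$. The interpolation error on a cell of side $b'$ is at most $Cb'^s$. Inside a clear cell of side $b$, it is therefore at most $Cb\,n^{-(s-1)/d}$. So for large $n$,
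\begin{equation}\label{eq:surr}
|\tilde f-f|\le\eta+\tfrac12|f-q|\quad\text{everywhere},\qquad\eta:=Cn^{-s/(d-1)}.
\end{equation}
By Lemma \ref{lem:valid}, Lemma \ref{lem:iso} and \eqref{eq:var}, with probability at least $1-\beta/2$ we have $y^-\le q\le y^+$ and $y^+-y^-\le Cn^{-1/2}$. Condition on such values of $y^\pm$. Then \eqref{eq:surr} gives $|u^\pm-q|\le\eta+Cn^{-1/2}$ and $|f-q|\le2|\tilde f-q|+2\eta$. By \ref{H2} and \ref{H3}, $\mu(B)\le C(\eta+n^{-1/2})$.

Let $\ell=\mu(B^+\cap\{f\le q\})+\mu(B^-\cap\{f\ge q\})$. The exchangeability argument of Step 3 gives $\EE\ell\le2/n$. For either choice of $S$, \eqref{eq:var} gives
\[
\Var\hat\mu(S\cup G)\le\big(\mu(B)^2+\ell+\mu(G)\big)/n.
\]
Apply Lemma \ref{lem:iso} with $r=T(\eta n^{-1/2}+n^{-1})$. Each of the $2R$ empirical quantiles is farther than $L'r$ from $q$ with probability at most $C/T$. It remains to take $T$ large.
\end{proof}

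\begin{remark}\label{rem:known}
If $s>1$, $L$ and $M$ are known, then so is $\eta$, and \eqref{eq:surr} gives $|q_\alpha(\tilde f)-q|\le\eta$. Take $u^\pm=q_\alpha(\tilde f)\pm4\eta$. Then $f>q+\eta$ on $B^+$, $f<q-\eta$ on $B^-$, and $\mu(B)\le C\eta$. For $L'r\le\eta$ the variance above is at most $C\eta^2/n$. Hence $\hat q_\alpha$ has an error of order $\eta n^{-1/2}$, that is, of order $n^{-\rho(s)}$.
\end{remark}

Now run Algorithms \ref{algo:ran} and \ref{algo:smooth} with $\beta/2$ in place of $\beta$, and intersect their intervals. The result is valid for every Borel $f$. Under \ref{H2} and \ref{H3}, its length is $O(N^{-\min\{\rho(s),s,1\}})$ for every $0<s\le\bar s$.

\section{Optimality}\label{sec:opt}

In this section $\alpha=1/2$, and $\mu=\lambda$ unless stated otherwise. All the bounds hold for algorithms that choose their calls sequentially. We will use the following fact. If an algorithm is run on two functions with the same internal randomness, the two runs coincide until it calls a point where the functions differ. For a cube $D$, let $T_D(x)=\dist(x,\mathbb R^d\setminus D)$. The \emph{core} of $D$ is the concentric cube with half the side.

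\subsection{The price of an unknown constant}

Let $b\le w\le1/4$ be powers of two, and put $\Lambda=16w/b$. The slab $\Sigma_w=\{\frac12-2w\le x_1<\frac12-w\}$ is a union of $w/b^d$ cells of side $b$. Slabs with different $w$ are disjoint. For a family $\cF$ of these cells, let
\[
f_\cF(x)=x_1+\Lambda\sum_{D\in\cF}T_D(x),\qquad\text{and let}\quad\bar f(x)=f_\emptyset(x)=x_1.
\]

\begin{lem}\label{lem:tent}
The function $f_\cF$ is $2\Lambda$-Lipschitz and satisfies \ref{H2} with $M=d+2$, whatever the value of $q$. It is at least $\frac12+2w$ on the core of each $D\in\cF$. For $\mu=\lambda$, its median is at least $\frac12+2^{-d}b^d|\cF|$.
\end{lem}

\begin{proof}
The sum of the $T_D$ is $1$-Lipschitz. Each $D\in\cF$ is a union of $2d$ pyramids. On each of them $f_\cF$ is affine, with one partial derivative of modulus at least $\Lambda-1\ge\Lambda/2$. For every interval $I$, it follows that
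\[
\lambda(f_\cF\in I)\le|I|+\frac w{b^d}\cdot2d\,b^{d-1}\,\frac{2|I|}\Lambda=\Big(1+\frac d4\Big)|I|.
\]
On the cores, $\Lambda T_D\ge4w$. Finally, for $0\le u<2^{-d}b^d|\cF|$ we have $\lambda(f_\cF\le\frac12+u)\le\frac12+u-2^{-d}b^d|\cF|<\frac12$.
\end{proof}

Let $\mu^*$ be the law that spreads mass $1/2$ uniformly on $\{x_1\le1/2\}$ and puts mass $1/2$ at $(1,\dots,1)$. We consider three settings:
\begin{enumerate}[label=(\alph*)]
\item $\mu=\lambda$, deterministic algorithms;
\item $\mu=\mu^*$, randomized algorithms;
\item $d=1$, $\mu=\lambda$, randomized algorithms.
\end{enumerate}
In (b) and (c), error bounds are required to hold with probability at least $3/4$.

\begin{prop}\label{prop:sum}
There are $j_0$ and $c>0$, depending only on $d$, such that the following holds in each setting. Let $J\subset[j_0,\infty)$ be a finite set of integers, and let $k_j\ge4j$ for $j\in J$. Suppose that an algorithm has error at most $L\delta_{k_j}$ on class $j$ for every $j\in J$. Then its expected number of calls on $\bar f$ is at least $c\sum_{j\in J}\cN(j,k_j)$. Consequently, every sufficient price satisfies $\sum_j1/\phi_j<\infty$.
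\end{prop}

\begin{proof}
Fix integers $j_1$ and $l_1$ with $2^{j_1}\ge2(d+2)$ and $2^{l_1}>2^{d+2}\sqrt d$. For $j\in J$ and $2j\le l\le k_j$, let
\[
\Lambda=2^{j-j_1},\qquad w=\begin{cases}2^{l_1-l}\Lambda&\text{in (a) and (b)},\\2^{-l}\Lambda^2&\text{in (c)},\end{cases}\qquad b=16w/\Lambda.
\]
If $j_0$ is large, then $b\le w\le1/4$. The slab $\Sigma_w$ has $w/b^d=c_12^j2^{l(d-1)}$ cells, where $c_1>0$ depends only on $d$ and on the setting. By Lemma \ref{lem:tent}, all the $f_\cF$, including $\bar f$, are in class $j$ with $L=2\Lambda$. The error on them is therefore at most $\varepsilon=\sqrt d\,\Lambda2^{-l}$. The median of $\bar f$ is $1/2$ in each setting.

We claim that, on $\bar f$, the expected number of calls in $\Sigma_w$ is at least half the number of its cells. In (a), suppose that this fails, and let $\cF$ consist of the cells that contain no call. The output is the same for $\bar f$ and $f_\cF$. But their medians differ by at least $2^{-d-1}w>2\varepsilon$, a contradiction.

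In (b) and (c), take $\cF=\{D\}$. In (b), the median of $f_\cF$ is at least $\frac12+2w$, because $f_\cF\ge\frac12+2w$ on the core of $D$ and at the atom. In (c), it is at least $\frac12+b/2$. In both cases the two medians differ by more than $2\varepsilon$. The output is thus within $\varepsilon$ of $1/2$ with probability at least $3/4$ for $\bar f$, and with probability at most $1/4$ for $f_\cF$. So each cell $D$ is called with probability at least $1/2$, which proves the claim.

Now fix $w$. Each $j$ leads to this $w$ for at most one $l$. The corresponding numbers of cells $w(\Lambda/16w)^d$ are distinct powers of two, so the largest is at least half their sum. Summing over the disjoint slabs, the expected number of calls is at least
\[
\frac{c_1}4\sum_{j\in J}2^j\sum_{l=2j}^{k_j}2^{l(d-1)}\ge\frac{c_1}8\sum_{j\in J}\cN(j,k_j).
\]

Finally, let $(\phi_j)$ be a sufficient price with constant $C$, and let $J\subset[j_0,\infty)$ be finite. Let $k_j$ be the largest $k$ with $C\phi_j\cN(j,k)\le N$. For large $N$ we have $k_j\ge4j$ and $\cN(j,k_j)\ge2^{-d}\cN(j,k_j+1)\ge2^{-d}N/(C\phi_j)$. Hence $\sum_{j\in J}1/\phi_j\le2^dC/c$, whatever $J$ is.
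\end{proof}

So the order of the cost in Theorem \ref{th:det} A cannot be improved in this range, and dividing the budget among candidate constants, as in \cite{GR}, is unavoidable. All the functions in the proof have $M=d+2$, so knowing $M$ does not help.

\begin{prop}\label{prop:log}
Let $d\ge2$ and $0<s_0<s_1\le1$. There is $c>0$ such that the following holds for large $N$. For every deterministic algorithm with at most $N$ calls, there are $s\in[s_0,s_1]$ and $f$, satisfying \ref{H1} and \ref{H2} with $L=17$ and $M=d+2$, on which the error is at least $c(\log N/N)^{s/(d-s)}$.
\end{prop}

\begin{proof}
Let $Q$ be the smallest power of two above $C'N/\log N$, with $C'\ge1$. For a power of two $b$, put $w=Qb^d$ and define $s$ by $w=b^s$, so that $w=Q^{-s/(d-s)}$. For large $N$, at least $c'\log N$ choices of $b$ give $s\in[s_0,s_1]$, with $c'$ independent of $C'$. The corresponding slabs are disjoint and have $Q$ cells each. If $C'>2/c'$, one of them receives fewer than $Q/2$ calls on $\bar f$. Let $\cF$ consist of its cells that contain no call. Since $\Lambda\min\{|x-y|,b\}\le16|x-y|^s$, the function $f_\cF$ satisfies \ref{H1} with $L=17$. By Lemma \ref{lem:tent}, the error on $\bar f$ or on $f_\cF$ is at least $2^{-d-2}w$.
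\end{proof}

\subsection{Randomized algorithms that know the class}

\begin{prop}\label{prop:known}
Let $d\ge2$ and $s>0$. There are $c,A_0>0$, depending only on $d$ and $s$, such that every randomized algorithm with at most $N$ calls satisfies the following.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item Let $s\le1$ and $ML\ge A_0$, and let $h_N$ be given by \eqref{eq:h}. For some $f$ satisfying \ref{H1} and \ref{H2}, the error exceeds $cLh_N^{s(d+1)/2}$ with probability greater than $1/2$.
\item Let $s>1$. For some $f\in C^s(2)$ satisfying \ref{H2} with $M=4$, the error exceeds $cN^{-\rho(s)}$ with probability greater than $1/2$.
\end{enumerate}
\end{prop}

\begin{lem}\label{lem:bayes}
There are absolute constants $\kappa_0,c>0$ with the following property. Let $m\ge2N$ and $\kappa_0\le\kappa\le m/2$. Let $f_\xi$, $\xi\in\{0,1\}^m$, be functions whose value at any given point depends on at most one coordinate of $\xi$. Put $Z=\sum_i\xi_i$, and call $\xi$ typical if $|Z-\kappa|\le10\sqrt\kappa$. Suppose that for typical $\xi$ the median of $f_\xi$ is a function of $Z$, with increments at least $\tau>0$. Then every algorithm with at most $N$ calls has, for some typical $\xi$, an error above $c\tau\sqrt\kappa$ with probability greater than $1/2$.
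\end{lem}

\begin{proof}
Draw the $\xi_i$ independently, with mean $\kappa/m$. Then $\xi$ is typical with probability at least $0.99$. Reveal the coordinates met by the algorithm, and then further coordinates until $\lceil m/2\rceil$ are known. Given these and the internal randomness, the output is fixed, and $Z$ is a constant plus a binomial variable of variance at least $\kappa/8$. So each value of $Z$ has conditional probability at most $C/\sqrt\kappa$. At most $2c\sqrt\kappa+1$ typical values of $Z$ give a median within $c\tau\sqrt\kappa$ of the output. For small $c$ and large $\kappa_0$, their total probability is at most $1/4$. Averaging over $\xi$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
We begin with A. Let $A=ML$, and take $A_0$ so large that $sA\ge\max\{256,32(d+2)\}$. Let $b$ be the largest power of two not exceeding $c_1h_N$, where $c_1$ is small. We may assume that $b\le1/8$ and $\kappa:=b^{1-d}\ge\max\{\kappa_0,1600\}$. Let $W$ be the largest multiple of $2b$ not exceeding $\min\{sAb^s/128,1/4\}$, and put $m=W/b^d$. Then $W\ge2b$, so $\kappa\le m/2$. Also $m\ge\min\{sAb^{s-d}/256,\,b^{-d}/8\}\ge2N$ if $c_1$ is small.

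Put $u_0=\frac12+\kappa(3b/4)^d$. The function
\[
g_0(x)=\min\{x_1-u_0+W,\ \max\{x_1-u_0,-b\}\}
\]
equals $-b$ on the plateau $\{u_0-b-W\le x_1\le u_0-b\}$, and has slope $1$ elsewhere. Divide the plateau into $m$ cubes of side $b$. Define
\[
g_\xi=g_0+8\sum_D\xi_DT_D,\qquad f_\xi=\frac L{16}\,\sigma\circ g_\xi,\qquad\sigma(y)=\sign(y)|y|^s.
\]
The function $g_\xi$ is $8$-Lipschitz, and $|\sigma(y)-\sigma(y')|\le2|y-y'|^s$. Hence $f_\xi$ satisfies \ref{H1}.

For $|y|\le b/2$, the distribution function of $g_\xi$ is
\[
F_Z(y)=u_0+y-Z\big((3b-y)/4\big)^d.
\]
Let $\xi$ be typical, and let $r=\sqrt\kappa\,b^d=b^{(d+1)/2}$. On this interval $1\le F_Z'\le1+d/2$, and $|F_Z(0)-\frac12|\le10r\le b/4$. So the median $z$ of $g_\xi$ satisfies $|z|\le10r$. Increasing $Z$ by one lowers $F_Z$ by at least $(b/2)^d$, and thus raises $z$ by at least $(b/2)^d/(1+d)$. On $[-10r,10r]$ we have $\sigma'\ge s(10r)^{s-1}$. The medians of the $f_\xi$ therefore have increments at least $\tau=c'Lr^{s-1}b^d$, and $\tau\sqrt\kappa=c'Lr^s$.

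It remains to check \ref{H2} for typical $\xi$. Put $t=16\delta/L$. Since $|g_\xi|\le1$, the inequality $|\sigma(g_\xi)-\sigma(z)|\le t$ implies $|g_\xi-z|\le t/s$. The points outside the plateau contribute a volume at most $2t/s$. The points of the plateau with $|g_\xi|\le b/2$ contribute at most $dt/s$. The remaining points have volume at most $W$, and they contribute only if $t\ge sb^s/4$. The total is at most
\[
(2+d+4Wb^{-s})\,t/s\le At/16=M\delta.
\]
Lemma \ref{lem:bayes} now proves A.

For B, choose a power of two $b$ such that $m=b^{1-d}$ is at least $2\max\{N,\kappa_0\}$ and of order $N$. Put $\kappa=m/2$. Divide $\{|x_1-\frac12|\le b/2\}$ into $m$ cubes of side $b$. Let $\varphi$ be smooth, with values in $[0,1]$, supported inside $[-\frac12,\frac12]^d$ and equal to $1$ on its core. Define
\[
f_\xi(x)=x_1+\epsilon b^s\sum_D\xi_D\,\varphi\big((x-c_D)/b\big).
\]
For a small $\epsilon=\epsilon(d,s)\le1/4$, we have $f_\xi\in C^s(2)$ and $\partial_1f_\xi\ge1/2$. The law of $f_\xi$ then has a density at most $2$, which gives \ref{H2} with $M=4$. The median depends only on $Z$ and lies in $[\frac12,\frac12+\epsilon b^s]$. On this interval, one more bump lowers the distribution function by at least $(b/2)^{d-1}\epsilon b^s$. So Lemma \ref{lem:bayes} applies with $\tau=\frac12(b/2)^{d-1}\epsilon b^s$, and $\tau\sqrt\kappa$ has order $N^{-\rho(s)}$.
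\end{proof}

\subsection{Confidence intervals}

Fix $s>0$, and let $s'=\min\{s,1\}$ and $\sigma(y)=\sign(y)|y|^{s'}$. We say that $f$ has smoothness $s$ if, for some $L$, it satisfies \ref{H1} (when $s\le1$) or belongs to $C^s(L)$ (when $s>1$). The function $f^*(x)=\sigma(x_1-\frac12)$ has smoothness $s$ with $L=2$, and satisfies \ref{H2} with $M=2$.

\begin{prop}\label{prop:honest}
Suppose that an algorithm makes at most $N$ calls and returns an interval that contains $q$ with probability at least $7/8$, for every $f$ of smoothness $s$. Then, on $f^*$, the interval has length at least $c_dN^{-s'}$ with probability at least $5/8$. If the algorithm is deterministic, the length is at least $c_d$.
\end{prop}

\begin{proof}
Divide $\{x_1<1/2\}$ into $m$ cells of equal depth, with $8N\le m\le2^{d+3}N$. On $f^*$, one of them, say $D$, is called with probability at most $1/8$. Let $\varphi_D\ge0$ be smooth, supported inside $D$ and equal to $1$ on its core. The function $f=\sigma(x_1-\frac12+\varphi_D)$ has smoothness $s$. As in Lemma \ref{lem:tent}, its median is at least $(2^{-d-1}/m)^{s'}$, while the median of $f^*$ is $0$. With probability at least $1-3/8$, the runs on $f^*$ and $f$ coincide and both intervals are correct. The common interval then contains both medians. For a deterministic algorithm, perturb at once all the cells that contain no call. Their cores have total volume at least $2^{-d-2}$.
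\end{proof}

The midpoint of a short valid interval is an accurate estimate, so Proposition \ref{prop:known} also bounds the length of intervals. Let $d\ge2$, and fix $L$ and $M$ large enough. By Theorem \ref{th:ran}, Remark \ref{rem:known} and Proposition \ref{prop:known}, the optimal randomized error on a known class has order $N^{-\rho(s)}$. By Theorems \ref{th:ran} and \ref{th:smooth} and Propositions \ref{prop:known} and \ref{prop:honest}, the optimal length of an interval that remains valid for all Borel functions has order $N^{-\min\{\rho(s),s,1\}}$. By \eqref{eq:rho}, the two orders agree if and only if $s\le(d-1)/2$.

\end{document}
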